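\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\cost}{cost}

\title{Matching-based partitioning for balanced averaging kernels\\ at all time horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to split the states of a symmetric ergodic Markov chain $P$ into $k$ blocks of equal size so that the chain forgets its initial block quickly. The criterion is the multi-horizon objective of Choi and Wang with lag zero included, $J_w(\cO)=\sum_{t\geq0}w_t\|G_\cO P^t-\Pi\|_{F,\pi}^2$, for nonincreasing weights $w$. We show that its minimum equals, up to a universal constant, the least cost of grouping the states into $k$-tuples under a diffusion distance. For two blocks, a minimum-weight perfect matching therefore gives a constant-factor approximation, whereas the spectral sweep can lose an unbounded factor on six states. We then construct, in polynomial time, one balanced partition that is within a factor $O(k^3)$ of optimal for all nonincreasing weights simultaneously. Both results rest on a new inequality for electrical networks: integer charges can be transported in the effective resistance metric at a cost of at most $111$ times their energy. For nonuniform stationary distributions, even a $2^n$-approximation on $n$ states is NP-hard.
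\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A partition $\cO=\{O_1,\ldots,O_k\}$ of a finite state space defines a Gibbs kernel $G_\cO$, which redraws the state from the stationary distribution $\pi$ restricted to its block. To choose such a partition for a reversible kernel $P$, \citet{CW} minimize weighted sums over $t$ of
\[
 F(P^t,\cO)=\|G_\cO P^t-\Pi\|_{F,\pi}^2,
\]
where every row of $\Pi$ is $\pi$. They identify this quantity with the $\chi^2$-information that the stationary chain retains at time $t$ about its initial block.

Three observations in their experiments motivate this paper. Unconstrained outputs can put almost all the mass in one block, so a balance constraint is needed. Under that constraint, rescored random partitions performed nearly as well as spectral ones. Finally, changing the horizon weights can change the selected partition substantially. We ask what determines the optimum over balanced partitions, and whether different horizons really require different partitions.

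We answer both questions, up to constants, when $\pi$ is uniform and the blocks have equal size. Our objective is
\begin{equation}
 J_w(\cO):=\sum_{t\geq0}w_tF(P^t,\cO),
 \qquad 1=w_0\geq w_1\geq w_2\geq\cdots\geq0.
 \label{eq:J}
\end{equation}
It covers finite, discounted and undiscounted horizons. A simple way to make $J_w$ small is to group the states into $k$-tuples that the chain quickly confuses, and to give each block one member of every tuple. An arbitrary partition might be expected to do far better, because imbalances in different regions can cancel. We prove that such cancellations gain at most a constant factor.

Earlier guarantees are of a different kind. The bound of \citet{CW} is additive and concerns unconstrained partitions. It multiplies a $k$-means distortion by a spectral width, which can be of order $(1-\gamma)^{-1}$ at discount factor $\gamma$. \citet{LC1,LC2} study one-step criteria for multiplicative and additive averaging. \citet{CW2} optimize block masses against the worst baseline kernel. We know of no earlier multiplicative guarantee for the balanced multi-horizon problem that is uniform in the chain and the horizon.

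Grouping similar units and then randomizing within groups is classical in experimental design \citep{Greevy}, and our upper bound is the usual variance calculation for that scheme. \citet{Kallus} shows that matched pairs are minimax for Lipschitz responses, while Hilbert norms lead to minimizing a quadratic form over sign vectors. For general quadratic forms it is NP-hard even to decide whether this minimum is zero. Discrepancy methods such as the Gram--Schmidt walk design \citep{Harshaw} give upper bounds that are not relative to the optimum of the instance. Our contribution is a matching lower bound for the forms generated by Markov chains.

That lower bound is a statement about electrical networks. On a tree it is immediate, since integer charges produce integer currents. In the plane, Cauchy's determinant formula bounds the Boltzmann weight of a neutral Coulomb gas by a sum over pairings \citep{Frohlich}. On general graphs, Foster's identity \citep{Foster} and the clustering theorem of \citet{Alev} control effective resistances at a single scale. We need to control all scales without paying for their number. We do so by contracting a minimal set with small boundary and later extending the solution across it. This scheme is borrowed from work on modular orientations \citep{Thomassen,LTWZ}.

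We prove the following results.
\begin{itemize}
 \item In every network, the transport cost of integer charges in the resistance metric is at most $111$ times their energy (Theorem~\ref{thm:transport}). For two blocks this gives a $222$-approximation for every $J_w$.
 \item For every $k$, the balanced optimum is within a factor $444$ of the least cost of a grouping into $k$-tuples (Theorem~\ref{thm:sandwich}). For lazy random walk on any connected regular graph it is at most $64k^2$, however slowly the walk mixes.
 \item One balanced partition, computable in polynomial time from $P$ and $k$, is within a factor $O(k^3)$ of optimal for every $w$ (Theorem~\ref{thm:all}).
\end{itemize}

Section~\ref{sec:preliminaries} expresses the objective as an energy. Sections~\ref{sec:two} and~\ref{sec:k} treat two and $k$ blocks for fixed weights, and Section~\ref{sec:all} treats all weights at once. Section~\ref{sec:limits} examines the hypotheses.

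\section{Preliminaries}
\label{sec:preliminaries}

We write $\1_A$ for the indicator of $A$, $\1_x:=\1_{\{x\}}$, and $z(A):=\sum_{x\in A}z(x)$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive semidefinite order. Running times refer to rational matrices given explicitly.

\subsection{Balanced partitions and the multi-horizon objective}

Until Section~\ref{sec:limits}, $P$ is a symmetric ergodic Markov kernel on a set $\X$ of $n$ states, so $\Pi=\1\1^\top/n$. The integer $k\geq2$ divides $n$. A $k$-block partition is \emph{balanced} if each block has $n/k$ states. For weights as in \eqref{eq:J}, let $J_w^*$ be the minimum of $J_w$ over balanced partitions. We write $J_\gamma$ when $w_t=\gamma^t$, with $\gamma\in[0,1]$ and $0^0=1$.

Here $\|A\|_{F,\pi}^2=\Tr(A^\top A)$, and $G_\cO-\Pi$ is an orthogonal projection of rank $k-1$. Hence, as in \citet{CW},
\begin{equation}
 J_w(\cO)=\Tr\bigl((G_\cO-\Pi)B_w\bigr),
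 \qquad B_w:=\sum_{t\geq0}w_t(P^{2t}-\Pi).
 \label{eq:trace}
\end{equation}
The series converges by ergodicity.

The objectives $F_w^T$ and $F_\gamma^\infty$ of \citet{CW} start at lag one. The lag-zero term is the constant $k-1$, so it does not affect the minimizers. For example, $J_\gamma=k-1+\gamma F_\gamma^\infty$. If $P(x,x)\geq2/3$ for all $x$, then $I/9\preceq P^2\preceq I$, and
\begin{equation}
 \tfrac19J_w(\cO)\leq\sum_{t\geq1}w_{t-1}F(P^t,\cO)\leq J_w(\cO).
 \label{eq:lazy}
\end{equation}
For such chains our guarantees also hold without the lag-zero term, at the cost of a factor $9$.

\subsection{Stratifications}

Given a labelling of $U\subseteq\X$ by $1,\ldots,k$, let $z_{ab}$ equal $1$ on the states labelled $a$, $-1$ on those labelled $b$, and $0$ elsewhere. For $x,y\in U$,
\begin{equation}
 \sum_{a<b}z_{ab}(x)z_{ab}(y)=
 \begin{cases}k-1,&\text{if $x$ and $y$ have the same label},\\-1,&\text{otherwise}.\end{cases}
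 \label{eq:labels}
\end{equation}
For a balanced partition of $\X$, the right side is $n(G_\cO-\Pi)(x,y)$. Therefore
\begin{equation}
 nJ_w(\cO)=\sum_{a<b}z_{ab}^\top B_wz_{ab}.
 \label{eq:charges}
\end{equation}

A \emph{stratification} $\cM$ of $U$ is a partition of $U$ into sets of size $k$, called strata. A labelling is \emph{transversal} if every stratum receives all $k$ labels. For a symmetric function $D$, put
\[
 \cost_D(\cM):=\sum_{Y\in\cM}\ \sum_{\{x,y\}\subseteq Y}D(x,y).
\]
We shall use a weighted sum of the squared diffusion distances of \citet{CL}:
\[
 D_w(x,y):=\sum_{t\geq0}w_t|P^t(x,\cdot)-P^t(y,\cdot)|^2
 =(\1_x-\1_y)^\top B_w(\1_x-\1_y).
\]

\begin{lemma}[Transversal labelling]
\label{lem:label}
Let $B$ be symmetric and $D(x,y)=(\1_x-\1_y)^\top B(\1_x-\1_y)$. For every stratification $\cM$, one can find in polynomial time a transversal labelling with $\sum_{a<b}z_{ab}^\top Bz_{ab}\leq\cost_D(\cM)$.
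\end{lemma}

\begin{proof}
Label the strata by independent uniform bijections. The expectation of \eqref{eq:labels} is $k-1$ if $x=y$, is $-1$ for distinct states in one stratum, and is $0$ otherwise. The sum in the statement thus has expectation $\cost_D(\cM)$. Fix the labels one at a time without increasing the conditional expectation, which is explicit by \eqref{eq:labels}.
\end{proof}

\subsection{Electrical networks}

A network is a finite connected graph on a vertex set $V$ with conductances $c_e>0$. Parallel edges are allowed. Let $L$ be its Laplacian, $c_{xy}$ the total conductance between $x\neq y$, and $d_x:=\sum_yc_{xy}$. For $z$ with $z(V)=0$, define the energy and the effective resistance by
\[
 \cE(z):=z^\top L^+z,\qquad R(x,y):=\cE(\1_x-\1_y).
\]
We write $R(e)$ for the resistance between the ends of $e$. The \emph{resistance embedding} $\Phi(x):=(L^+)^{1/2}\1_x$ satisfies $\cE(z)=|\sum_xz(x)\Phi(x)|^2$. The divergence of a flow is its net outflow at each vertex. We use four standard facts \citep[Chapters 2 and 4]{LP}.
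\begin{enumerate}
 \item[(N1)] $\cE(z)$ is the least energy $\sum_e\theta_e^2/c_e$ of a flow $\theta$ with divergence $z$. The minimizer is the current of the potential $u=L^+z$. In particular, resistances in a subnetwork are at least those in the whole network.
 \item[(N2)] $R$ is a metric, and $R(x,y)\geq1/d_x$ for $y\neq x$.
 \item[(N3)] The Schur complement of $L$ onto $U\subseteq V$ defines the \emph{reduced network} on $U$, in which vectors supported on $U$ keep their energy. Eliminating one vertex $x$ adds $c_{xy}c_{xy'}/d_x$ to $c_{yy'}$.
 \item[(N4)] $c_eR(e)$ is the probability that $e$ belongs to the weighted random spanning tree. Hence $\sum_{e\subseteq A}c_eR(e)\leq|A|-1$ for nonempty $A\subseteq V$.
\end{enumerate}
The \emph{transport cost} of $z$ is
\[
 W(z):=\min\Bigl\{\sum_{x,y}\mu(x,y)R(x,y):\ \mu\geq0,\ \sum_y\bigl(\mu(x,y)-\mu(y,x)\bigr)=z(x)\text{ for all }x\Bigr\}.
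\]
It is a norm on zero-sum vectors, and $W(z)$ depends only on the restriction of $R$ to the support of $z$. If $A$ and $B$ are disjoint and of equal size, then $W(\1_A-\1_B)$ is the least $R$-cost of a perfect matching between them. We write $\mst(A)$ for the least $R$-length of a spanning tree in the complete graph on $A$.

\subsection{Horizon weights and networks}

For $T\in\{1,2,\ldots\}$, let $a_T:=w_{T-1}-w_T$ and $\gamma_T:=1-1/T$. Let $a_\infty:=\lim_tw_t$ and $\gamma_\infty:=1$. The $a_T$ are nonnegative and sum to one.

\begin{proposition}[Network representation]
\label{prop:network}
For every partition $\cO$,
\begin{equation}
 \sum_Ta_TJ_{\gamma_T}(\cO)\leq J_w(\cO)\leq2\sum_Ta_TJ_{\gamma_T}(\cO).
 \label{eq:mixture}
\end{equation}
Moreover, there is a network on $\X$ with $L^+\preceq B_w\preceq2L^+$. For geometric weights one can take $L^+=B_w$.
\end{proposition}

\begin{proof}
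For $\eta\in[0,1)$, put $g_T(\eta):=\sum_{0\leq t<T}\eta^t$. For finite $T$,
\[
 (1-\gamma_T\eta)g_T(\eta)=g_T(\eta)/T+\gamma_T(1-\eta^T)\in[1,2],
\]
because $1+(T-1)\eta^T\leq g_T(\eta)\leq T$. For $T=\infty$ the product is $1$. Since $\sum_tw_t\eta^t=\sum_Ta_Tg_T(\eta)$, we obtain
\begin{equation}
 v(\eta)\leq\sum_tw_t\eta^t\leq2v(\eta),
 \qquad v(\eta):=\sum_T\frac{a_T}{1-\gamma_T\eta}.
 \label{eq:v}
\end{equation}
The eigenvalues of $P^2$ on $\1^\perp$ lie in $[0,1)$, so \eqref{eq:trace} gives \eqref{eq:mixture}.

The theorem of \citet{Kaluza} states that if $v_0=1$, $v_t>0$ and $v_t^2\leq v_{t-1}v_{t+1}$, then $1/\sum_tv_t\eta^t=1-\sum_{t\geq1}f_t\eta^t$ with $0\leq f_t\leq v_t$. If $w_1>0$, the coefficients $v_t=\sum_Ta_T\gamma_T^t$ of $v$ satisfy these conditions by Cauchy--Schwarz. If $w_1=0$, take $f_t=0$. Positivity of $1/v$ on $[0,1)$ gives $\sum_tf_t\leq1$. Thus
\[
 K:=\sum_{t\geq1}f_tP^{2t}+\Bigl(1-\sum_{t\geq1}f_t\Bigr)\Pi
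\]
is a symmetric Markov kernel. The Laplacian $L=I-K$ equals $v(P^2)^{-1}$ on $\1^\perp$, so its graph is connected, and \eqref{eq:v} gives the comparison. For geometric weights, take $K=\gamma P^2+(1-\gamma)\Pi$ instead.
\end{proof}

\section{The two-block case}
\label{sec:two}

By \eqref{eq:charges} and Proposition~\ref{prop:network}, the two-block problem asks for a balanced sign vector of nearly least energy. We bound this energy from below by a transport cost. The first three subsections concern an arbitrary network.

\subsection{Flows that cross every cut}

\begin{lemma}[Spanning-tree inequality]
\label{lem:tree}
Every network satisfies $\sum_ec_eR(e)^2\leq2\mst(V)$.
\end{lemma}

\begin{proof}
We use induction on $|V|$, the case $|V|=1$ being trivial. Let $x$ be a leaf of a minimum spanning tree, and put $d=d_x$. Let $Y$ be a random vertex with law $c_{xy}/d$. Set
\[
 m:=\E\Phi(Y),\qquad\xi:=\Phi(Y)-m,\qquad\sigma^2:=\E|\xi|^2.
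\]
The vector $\Phi(x)-m=(L^+)^{1/2}L\1_x/d$ has squared length $1/d$. It is orthogonal to $\Phi(y)-\Phi(y')$ for all $y,y'\neq x$, and hence to $\xi$. Thus $R(x,Y)=1/d+|\xi|^2$, and the edges at $x$ contribute
\[
 d\,\E(1/d+|\xi|^2)^2=1/d+2\sigma^2+d\,\E|\xi|^4
\]
to the sum. Now eliminate $x$ as in (N3), and let $\xi'$ be an independent copy of $\xi$. Since $\E\xi=0$, the added conductances contribute
\[
 \tfrac d2\E|\xi-\xi'|^4=d\bigl(\E|\xi|^4+\sigma^4+2\E\langle\xi,\xi'\rangle^2\bigr).
\]
The sum therefore decreases by at most $1/d+2\sigma^2-d\sigma^4\leq2/d$. By (N2), removing the leaf $x$ decreases $\mst$ by at least $1/d$. This completes the induction.
\end{proof}

\begin{lemma}[Well-connected weights]
\label{lem:connected}
Let $\phi_e\geq0$, and suppose that every nontrivial cut has $\phi$-weight at least $\lambda>0$. Then
\[
 \frac\lambda2\mst(V)\leq\sum_e\phi_eR(e)\leq\frac4\lambda\sum_e\frac{\phi_e^2}{c_e}.
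\]
\end{lemma}

\begin{proof}
Join two vertices if their resistance is at most $r$, and let $N(r)$ count the resulting components. Kruskal's algorithm gives $\mst(V)=\int_0^\infty(N(r)-1)\,dr$. When $N(r)\geq2$, the edges between components have $R(e)>r$ and total $\phi$-weight at least $\lambda N(r)/2$. Integration proves the first inequality. By Cauchy--Schwarz, Lemma~\ref{lem:tree} and the first inequality,
\[
 \Bigl(\sum_e\phi_eR(e)\Bigr)^2
 \leq2\mst(V)\sum_e\frac{\phi_e^2}{c_e}
 \leq\frac4\lambda\Bigl(\sum_e\phi_eR(e)\Bigr)\sum_e\frac{\phi_e^2}{c_e}.\qedhere
\]
\end{proof}

\subsection{A minimal neutral set}

Lemma~\ref{lem:connected} bounds the transport cost by the energy when a substantial current crosses every cut. A set of total charge zero may, however, exchange very little current with its complement. The next lemma finds one such set that can be handled internally and is cheap to cross.

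Fix an integer vector $z$ with $z(V)=0$ and no zero entries. Let $u=L^+z$. Orient every edge from higher to lower potential, breaking ties arbitrarily, so that the current $\theta$ is nonnegative. Let $\theta(A,B)$ be the total current on edges directed from $A$ to $B$. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$, and let $x_e$ be that end. Put
\[
 \cE_S:=\sum_{e\subseteq S}\theta_e^2/c_e.
\]

\begin{lemma}[Minimal neutral set]
\label{lem:minimal}
There is a nonempty $S\subseteq V$ with $z(S)=0$ that induces a connected subnetwork and has the following property. If $\Phi$ is the resistance embedding of that subnetwork, then for some point $m$, the quantity $\beta:=\sum_{e\in\partial S}\theta_e|\Phi(x_e)-m|^2$ satisfies
\begin{equation}
 \beta\sum_{e\in\partial S}\theta_e\leq\frac12\cE_S.
 \label{eq:through}
\end{equation}
Moreover,
\begin{equation}
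 W(z\1_S)\leq\frac{111}2\cE_S.
 \label{eq:inner}
\end{equation}
\end{lemma}

\begin{proof}
Choose $S$ minimal under inclusion among the nonempty sets with $z(S)=0$ and $\theta(S,V\setminus S)\leq1/13$. The set $V$ qualifies, so $S$ exists. For $x\in S$, let $p(x)$ be the current entering $S$ at $x$, and $q(x)$ the current leaving $S$ at $x$. Then
\[
 \alpha:=p(S)=q(S)\leq\frac1{13},
 \qquad\kappa:=\frac\alpha{1-\alpha}\leq\frac1{12}.
\]
The restriction of $\theta$ to the edges inside $S$ has divergence $z\1_S+p-q$.

\emph{Step 1: cuts of $S$.} Split $S$ into nonempty sets $A$ and $B$. Conservation of current gives $\theta(A,B)-\theta(B,A)=z(A)+p(A)-q(A)$. Hence
\begin{equation}
 z(A)\geq1\ \Longrightarrow\ \theta(A,B)\geq1-\alpha.
 \label{eq:charged}
\end{equation}
If $z(A)=0$, then $z(B)=0$, and minimality shows that the current $\theta(A,B)+p(B)$ entering $B$ exceeds $1/13$. Hence
\begin{equation}
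 z(A)=0\ \Longrightarrow\ \theta(A,B)>\tfrac1{13}-p(B)\geq p(A).
 \label{eq:neutral}
\end{equation}
Both implications also hold with $A$ and $B$ exchanged. Since $z(A)=-z(B)$ is an integer, they give $\theta(A,B)+\theta(B,A)\geq1/13$ in every case. In particular, the subnetwork on $S$ is connected. Its resistances dominate those of the whole network, so Lemma~\ref{lem:connected}, applied to it with $\phi=\theta$, gives
\begin{equation}
 W(z\1_S+p-q)\leq52\,\cE_S.
 \label{eq:52}
\end{equation}
If $\alpha=0$, then $p=q=0$ and $\beta=0$, and we are done. Assume $\alpha>0$.

\emph{Step 2: oscillation of the potential.} For $\min_Su\leq h<\max_Su$, let $A_h=\{x\in S:u(x)>h\}$ and $B_h=S\setminus A_h$. No current flows from $B_h$ to $A_h$. By \eqref{eq:charged} and \eqref{eq:neutral}, this rules out $z(B_h)\geq0$. Thus $z(A_h)\geq1$ and $\theta(A_h,B_h)\geq1-\alpha$. Since $\theta_e/c_e$ is the potential drop along $e$,
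\begin{equation}
 \cE_S=\int_{\min_Su}^{\max_Su}\theta(A_h,B_h)\,dh\geq(1-\alpha)\bigl(\max_Su-\min_Su\bigr).
 \label{eq:osc}
\end{equation}

\emph{Step 3: routing the incoming current to one vertex.} Fix $x\in S$. We claim that there is a flow $\psi$ inside $S$ with divergence $p-\alpha\1_x$ and $-\kappa\theta_e\leq\psi_e\leq\theta_e$. By the feasibility theorem of \citet{Gale}, such a flow exists if no set has a prescribed net outflow larger than its outgoing capacity. It therefore suffices to check, for every split of $S$, that
\[
 p(A)\leq\theta(A,B)+\kappa\theta(B,A).
\]
For $z(A)=0$, this follows from \eqref{eq:neutral}. Otherwise \eqref{eq:charged} shows that the right side is at least $\kappa(1-\alpha)=\alpha\geq p(A)$. The claim follows.

Put $m:=\alpha^{-1}\sum_yp(y)\Phi(y)$ and $\bar u:=\alpha^{-1}\sum_yp(y)u(y)$. The inequality $(\theta_e-\psi_e)(\psi_e+\kappa\theta_e)\geq0$ rearranges to
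\[
 \psi_e^2\leq(1-\kappa)\psi_e\theta_e+\kappa\theta_e^2.
\]
Summation by parts gives $\sum_{e\subseteq S}\psi_e\theta_e/c_e=\alpha(\bar u-u(x))$. By (N1) in the subnetwork,
\[
 \alpha^2|\Phi(x)-m|^2\leq\sum_{e\subseteq S}\psi_e^2/c_e
 \leq(1-\kappa)\alpha(\bar u-u(x))+\kappa\cE_S.
\]
The average of the right side under $p/\alpha$ is $\kappa\cE_S$. By \eqref{eq:osc}, its average under $q/\alpha$ is at most $2\kappa\cE_S$. Since $\beta=\sum_x(p(x)+q(x))|\Phi(x)-m|^2$, we conclude that
\[
 \alpha\beta\leq3\kappa\cE_S.
\]
This proves \eqref{eq:through}, because $\sum_{e\in\partial S}\theta_e=2\alpha$ and $6\kappa\leq1/2$.

Finally, transport $p$ to $q$ by the product coupling. As $m$ is the barycenter of $p$,
\[
 W(p-q)\leq\frac1\alpha\sum_{x,y}p(x)q(y)|\Phi(x)-\Phi(y)|^2=\beta
 \leq\frac{3\cE_S}{1-\alpha}\leq\frac{13}4\cE_S.
\]
Adding \eqref{eq:52} proves \eqref{eq:inner}.
\end{proof}

\subsection{The transport--energy inequality}

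\begin{theorem}[Transport--energy inequality]
\label{thm:transport}
For every network and every $z\in\mathbb Z^V$ with $z(V)=0$,
\[
 W(z)\leq111\,\cE(z).
\]
\end{theorem}

\begin{proof}
We use induction on the size of the support of $z$, over all networks. The case $z=0$ is trivial. By (N3), we may assume that $z$ has no zero entries. Take $S,\Phi,m,\beta$ from Lemma~\ref{lem:minimal}.

Form a new weighted graph as follows. Delete the edges inside $S$ and the edges of $\partial S$ with $\theta_e=0$. Merge $S$ into one vertex. Raise the resistance of each remaining $e\in\partial S$ from $1/c_e$ to $1/c_e+\beta/\theta_e$. Let $R'$ denote effective resistance within the components of this graph.

We claim that $R(x,y)\leq R'(x,y)$ whenever $x,y\notin S$ lie in one component. Let $\psi$ be the unit current from $x$ to $y$ in the new graph, with its values on $\partial S$ measured towards $S$. These values sum to zero. We extend $\psi$ to a unit flow in the original network by adding the least-energy flow inside $S$ with divergence $\sum_e\psi_e\1_{x_e}$. With sums taken over the remaining edges of $\partial S$, the added energy is
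\[
 \Bigl|\sum_e\psi_e(\Phi(x_e)-m)\Bigr|^2\leq\beta\sum_e\frac{\psi_e^2}{\theta_e}
\]
by Cauchy--Schwarz. The right side is exactly the energy that $\psi$ spends on the added resistances. The extended flow thus has energy at most $R'(x,y)$, and (N1) proves the claim.

The restriction of $\theta$ to the new graph has divergence $z$ on $V\setminus S$ and zero at the merged vertex. In particular, each component has total charge zero. By \eqref{eq:through}, this flow has energy
\[
 \cE(z)-\cE_S+\beta\sum_{e\in\partial S}\theta_e\leq\cE(z)-\tfrac12\cE_S.
\]
The induction hypothesis in each component, together with (N1) and the claim, gives
\[
 W(z\1_{V\setminus S})\leq111\bigl(\cE(z)-\tfrac12\cE_S\bigr).
\]
Adding \eqref{eq:inner} completes the proof.
\end{proof}

The constant cannot be less than $2$: alternating signs on a cycle of $2r$ unit resistors give $W=r-1/2$ and $\cE=r/2$. Integrality is needed because the two sides scale differently. The network structure is also needed. Squared Euclidean distance is a metric on the corners of a square, yet alternating signs there give $|\sum_xz(x)x|^2=0$.

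\subsection{The matching algorithm and its guarantee}

\begin{algorithm}[H]
\caption{Two-block partition by matching}
\label{alg:two}
\begin{enumerate}
 \item Compute a perfect matching $\cM$ of $\X$ of least $D_w$-cost \citep{Edmonds}.
 \item Split every pair using Lemma~\ref{lem:label} with $B=B_w$, and return the resulting partition $\widehat\cO$.
\end{enumerate}
\end{algorithm}

\begin{corollary}[Two-block guarantee]
\label{cor:two}
Given $B_w$, Algorithm~\ref{alg:two} runs in polynomial time, and its output is balanced with $J_w(\widehat\cO)\leq222J_w^*$. For geometric weights the factor is $111$.
\end{corollary}

\begin{proof}
Use the network of Proposition~\ref{prop:network}, so that $D_w\leq2R$. If $z$ is the sign vector of an optimal partition, then
\[
 nJ_w(\widehat\cO)\leq\cost_{D_w}(\cM)\leq2W(z)\leq222\,\cE(z)\leq222\,nJ_w^*.
\]
For geometric weights, $D_w=R$.
\end{proof}

\subsection{Contrast with the spectral sweep}

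The two-block sweep of \citet{CW} returns the best threshold set of a bottom eigenfunction of $P^2$. It has no comparable guarantee. Let $L_0$ be the Laplacian of the graph on $\{0,\ldots,5\}$ with unit edges $01,02,03,45$. For $0<\varepsilon\leq1/9$, take
\[
 P=(1-\varepsilon)(I-L_0/12)+\varepsilon\Pi,\qquad\gamma=1-\varepsilon.
\]
The bottom eigenvalue of $P^2$ is simple, with eigenvector $(3,-1,-1,-1,0,0)$. The vector $g=(1,1,1,1,-2,-2)$ satisfies $Pg=(1-\varepsilon)g$. Every threshold set $S$ has $|g(S)|\geq1$, however ties are broken. Keeping only this mode in \eqref{eq:trace} gives
\[
 J_\gamma(\{S,S^c\})\geq\frac{6\,g(S)^2}{|S|\,|S^c|\,|g|^2}\cdot\frac1{1-(1-\varepsilon)^3}\geq\frac1{54\varepsilon}.
\]
The balanced set $\{0,1,4\}$ has $g$-sum zero, and all other nonconstant modes of $P$ have eigenvalues in $[0,11/12]$. Hence $J_\gamma^*<7$. By \eqref{eq:lazy}, the ratio is also unbounded for $F_\gamma^\infty$.

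\section{The $k$-block case}
\label{sec:k}

\subsection{The optimum and the cheapest stratification}

Although the centered block indicators are not integer vectors, their differences $z_{ab}$ are. This lets us apply Theorem~\ref{thm:transport} with no loss in $k$.

\begin{lemma}[From blocks to strata]
\label{lem:stars}
Consider a network whose vertex set contains $\X$, and a balanced partition $\cO$. There is a stratification $\cM$ of $\X$, with a center $x_Y$ in each stratum $Y$, such that
\[
 \sum_{Y\in\cM}\sum_{y\in Y}R(x_Y,y)\leq\frac{222}k\sum_{a<b}\cE(z_{ab}).
\]
\end{lemma}

\begin{proof}
Some label $a_0$ satisfies $\sum_{b\neq a_0}W(z_{a_0b})\leq(2/k)\sum_{a<b}W(z_{ab})$. Match $O_{a_0}$ optimally to each other block. Each state of $O_{a_0}$ and its $k-1$ partners form a stratum centered at that state. Now apply Theorem~\ref{thm:transport}.
\end{proof}

\begin{theorem}[Stratification sandwich]
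\label{thm:sandwich}
Let $M_w^*:=n^{-1}\min_\cM\cost_{D_w}(\cM)$, where $\cM$ ranges over the stratifications of $\X$. Then
\[
 \frac1{444}M_w^*\leq J_w^*\leq M_w^*.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:label} and \eqref{eq:charges}. For the lower bound, apply Lemma~\ref{lem:stars} to an optimal partition and the network of Proposition~\ref{prop:network}. The triangle inequality gives $\sum_{\{x,y\}\subseteq Y}R(x,y)\leq(k-1)\sum_{y\in Y}R(x_Y,y)$. Therefore
\[
 \cost_{D_w}(\cM)\leq2\cost_R(\cM)\leq444\sum_{a<b}\cE(z_{ab})\leq444\,nJ_w^*.\qedhere
\]
\end{proof}

To construct stratifications we use the standard tree-doubling argument.

\begin{lemma}[From forests to strata]
\label{lem:tour}
Let $H$ be a graph on $\X$ of total $R$-length $h$. Suppose that each component contains a multiple of $k$ states of $U\subseteq\X$. Then one can find in polynomial time a stratification $\cM$ of $U$ with $\sum_{Y\in\cM}\mst(Y)\leq2h$.
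\end{lemma}

\begin{proof}
In each component, double the edges and follow an Euler tour. List the states of $U$ in order of first visit, and cut the list into consecutive groups of $k$. The triangle inequality gives the bound.
\end{proof}

\subsection{Contrast with random balanced partitions}

\begin{corollary}[Regular graphs]
\label{cor:regular}
Let $P=(I+A/d)/2$, where $A$ is the adjacency matrix of a connected simple $d$-regular graph. Then some balanced partition has $\sum_{t\geq0}F(P^t,\cO)\leq64k^2$.
\end{corollary}

\begin{proof}
Take $w\equiv1$. Since $P\succeq0$, we have $B_w\preceq L^+$ for $L=I-P$, the network with conductance $1/(2d)$ on each edge.

By \citet{GH}, there is a tree on $\X$ in which the two sides of each tree edge $xy$ form a minimum $x$--$y$ cut of the graph. Delete the tree edges whose cuts have fewer than $d/2$ edges, and call the remaining components parts. Every cut that splits a part has at least $d/2$ edges. At least half of the parts meet at most two deleted tree edges, and so have fewer than $d$ boundary edges. Each of these has more than $d$ vertices, because a set of $1\leq r\leq d$ vertices has at least $r(d-r+1)\geq d$ boundary edges. There are thus at most $2n/d$ parts.

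Choose at most $2n/d$ graph edges that connect the parts. Put $\phi_e=1$ on these and $\phi_e=2/d$ elsewhere. Every cut has weight at least one, and $\sum_e\phi_e^2/c_e\leq8n$. Lemma~\ref{lem:connected} gives $\mst(\X)\leq64n$. Lemma~\ref{lem:tour} then gives a stratification with $\cost_R(\cM)\leq\binom k2\,128n$, and Lemma~\ref{lem:label} finishes the proof.
\end{proof}

On the cycle, with $w\equiv1$, $D_w$ is comparable to graph distance. Every stratum then costs at least a constant times $k^3$, so $J_w^*$ has order $k^2$ by Theorem~\ref{thm:sandwich}. A uniformly random balanced partition has $\E J_w=\frac{k-1}{n-1}\Tr B_w$, which has order $kn$.

\section{One partition for all horizons}
\label{sec:all}

By \eqref{eq:mixture}, it suffices to treat all discount factors. We fix strata in stages, beginning with short horizons. At each stage, the states whose grouping is postponed will be so far apart that their eventual labels matter little at the current horizon. The use of geometrically growing budgets is a standard device in simultaneous approximation; see, for example, \citet{GP}.

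\subsection{Discounting as grounding}

In this section $L:=I-P^2$. Let $N_0$ be the corresponding network, which is connected by ergodicity. For $s>0$, obtain $N_s$ by joining every state to a new vertex $o$ with conductance $s$. Put
\[
 \Gamma_0:=L^+,\qquad\Gamma_s:=(L+sI)^{-1}.
\]
For $s>0$, the entries of $\Gamma_s$ are nonnegative. A zero-sum vector $z$ on $\X$ has energy $z^\top\Gamma_sz$ in $N_s$, and this is nonincreasing in $s\geq0$. Let $R_s$ and $\mst_s$ refer to $N_s$, and let $\rho_s(x):=R_s(x,o)$.

For a labelled set $U$, put $\cE_s(U):=\sum_{a<b}z_{ab}^\top\Gamma_sz_{ab}$. Since $I-\gamma P^2=\gamma(L+sI)$ when $\gamma=1/(1+s)$, the labelling of $\X$ by a balanced partition satisfies
\begin{equation}
 nJ_{1/(1+s)}(\cO)=(1+s)\cE_s(\X).
 \label{eq:ground}
\end{equation}
Let $\cE_s^*$ be the minimum of $\cE_s(\X)$ over balanced partitions.

\begin{lemma}[Grounded resistances]
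\label{lem:ground}
Let $s>0$.
\begin{enumerate}
 \item[(a)] For distinct states, $\min\{R_0(x,y),\rho_s(x)+\rho_s(y)\}\leq2R_s(x,y)$.
 \item[(b)] If $R_0(x,y)>32\max\{\rho_s(x),\rho_s(y)\}$ for all distinct $x,y\in U$, then $\1_U^\top\Gamma_s\1_U\leq2\rho_s(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For nonempty $U\subseteq\X$, reduce $N_s$ to $U\cup\{o\}$ and $N_0$ to $U$. Call the conductances $c$ and $c^0$. With $K=P^2$, the conductances $c_{xy}$ within $U$ are the off-diagonal entries of
\[
 K_{UU}+K_{UU^c}\bigl((1+s)I-K_{U^cU^c}\bigr)^{-1}K_{U^cU}.
\]
The Neumann series shows that these entries are nonincreasing in $s$. Thus $c_{xy}\leq c^0_{xy}$. Let $d_x$ be the total $c$-conductance at $x$. By (N2), $d_x\geq1/\rho_s(x)$, and by (N1), $c_{xo}\leq1/\rho_s(x)$.

For (a), take $U=\{x,y\}$. Then $c^0_{xy}=1/R_0(x,y)$, and
\[
 \frac1{R_s(x,y)}=c_{xy}+\frac1{1/c_{xo}+1/c_{yo}}
 \leq\frac1{R_0(x,y)}+\frac1{\rho_s(x)+\rho_s(y)}.
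\]

For (b), apply (N4) to $c^0$. Every nonempty $A\subseteq U$ contains a state $x$ with $\sum_{y\in A}c_{xy}R_0(x,y)\leq2$. By the separation hypothesis, $\sum_{y\in A}c_{xy}\leq1/(16\rho_s(x))\leq d_x/16$. Remove such states one after another, and write $x\to y$ if $x$ is removed before $y$. For $f\in\mathbb R^U$,
\[
 \sum_{x\to y}c_{xy}|f_xf_y|
 \leq\Bigl(\sum_{x\to y}c_{xy}f_x^2\Bigr)^{1/2}\Bigl(\sum_{x\to y}c_{xy}f_y^2\Bigr)^{1/2}
 \leq\frac14\sum_xd_xf_x^2.
\]
The inverse of $(\Gamma_s)_{UU}$ is the Schur complement of $L+sI$ onto $U$. Its quadratic form is
\[
 \sum_xd_xf_x^2-2\sum_{x\to y}c_{xy}f_xf_y\geq\frac12\sum_x\frac{f_x^2}{\rho_s(x)}.
\]
Hence $(\Gamma_s)_{UU}\preceq2\operatorname{diag}(\rho_s)$, which proves (b).
\end{proof}

\subsection{The all-horizon algorithm}

Let $\tau(s)$ be the least $R_s$-length of a forest on $\X$ whose component sizes are all divisible by $k$. It is nonincreasing in $s$, and Lemma~\ref{lem:stars} gives
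\begin{equation}
 \tau(s)\leq\frac{222}k\cE_s^*.
 \label{eq:tau}
\end{equation}
\citet{GW} give a polynomial-time $2$-approximation for the shortest forest that crosses every set $A$ with $f(A)=1$. It applies whenever $f:2^\X\to\{0,1\}$ is invariant under complementation, $f(\X)=0$, and the zero sets of $f$ are closed under disjoint unions. Taking $f(A)=1$ exactly when $k\nmid|A|$, we obtain a forest $H_s$ of the required kind, of length $h(s)\leq2\tau(s)$.

\begin{algorithm}[H]
\caption{All-horizon balanced partition}
\label{alg:all}
\begin{enumerate}
 \item Let $r\geq0$ be the least integer with $2^r\geq\Tr L^+$. Compute $H_s$ for every $s$ in the grid $\{1,1/2,\ldots,2^{-r},0\}$. Initially all states are \emph{free}. A state ceases to be free when a stratum containing it is fixed.
 \item For $j=0,1,\ldots$, let $b_j:=(257k)^jh(1)$, and let $s=s_j$ be the smallest grid point with $h(s)\leq b_j$. Perform the following stage, and stop after the first stage with $s_j=0$.
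 \begin{enumerate}
  \item \emph{Proposal.} Add to $H_s$ a minimum $R_0$-spanning tree of each fixed stratum. Apply Lemma~\ref{lem:tour} to this graph, in the metric $R_s$, to stratify the free states.
  \item \emph{Acceptance.} Fix every proposed stratum $Y$ with $\mst_0(Y)\leq2\mst_s(Y)$.
  \item \emph{Separation.} While some free state $x$ has $k-1$ other free states $y$ with $R_0(x,y)\leq32\rho_s(y)$, fix these $k$ states as a stratum.
  \item \emph{Labelling.} Label the strata fixed at this stage using Lemma~\ref{lem:label} with $B=\Gamma_0$.
 \end{enumerate}
 \item Return the partition $\widehat\cO$ defined by the labels.
\end{enumerate}
\end{algorithm}

The proposal step is valid: each component of the enlarged graph has size divisible by $k$, and its fixed states form whole strata. When $s_j=0$, every proposal is accepted. All states are then labelled, and $\widehat\cO$ is balanced.

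\subsection{Guarantee for the all-horizon algorithm}

Let $U_j$ be the set of states fixed at stage $j$, and let $T_j$ be the set still free after that stage. Both carry their final labels.

\begin{lemma}[Cost of one stage]
\label{lem:stage}
At every stage, $\cE_0(U_j)\leq128k^3b_j$ and $\cE_{s_j}(T_j)\leq32k^3b_j$.
\end{lemma}

\begin{proof}
We show by induction that the strata fixed before stage $j$ have total $\mst_0$ at most $b_j$. This is trivial for $j=0$. Assume it for $j$, and write $s=s_j$. Since $R_s\leq R_0$, the graph in the proposal step has $R_s$-length at most $2b_j$. The proposed strata therefore have total $\mst_s$ at most $4b_j$.

Suppose that $Y$ is rejected. Then some edge $xy$ of its minimum $R_s$-spanning tree has $R_0(x,y)>2R_s(x,y)$. By Lemma~\ref{lem:ground}(a), $\rho_s(x)+\rho_s(y)\leq2R_s(x,y)$, so one end has $\rho_s\leq\mst_s(Y)$. The triangle inequality in $N_s$ gives $\rho_s\leq2\mst_s(Y)$ throughout $Y$. Hence
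\begin{equation}
 \rho_s(Y)\leq2k\mst_s(Y).
 \label{eq:rejected}
\end{equation}
A stratum $Y'$ fixed in the separation step consists of rejected states and has $\mst_0(Y')\leq32\rho_s(Y')$. Together with the acceptance rule and \eqref{eq:rejected}, this shows that the strata fixed at stage $j$ have total $\mst_0$ at most $64k\cdot4b_j=256kb_j$. Since $b_j+256kb_j\leq b_{j+1}$, the induction continues. Lemma~\ref{lem:label} now gives
\[
 \cE_0(U_j)\leq\binom k2\,256kb_j\leq128k^3b_j.
\]

For the second bound we may assume $T_j\neq\varnothing$, so $s>0$. By \eqref{eq:rejected}, $\rho_s(T_j)\leq8kb_j$. Join distinct $x,y\in T_j$ if $R_0(x,y)\leq32\max\{\rho_s(x),\rho_s(y)\}$. Because the separation step has ended, every $A\subseteq T_j$ spans at most $(k-2)|A|$ edges of this graph. Every nonempty subgraph thus has a vertex of degree at most $2k-4$. Greedy coloring splits $T_j$ into at most $2k$ sets satisfying the hypothesis of Lemma~\ref{lem:ground}(b). By Cauchy--Schwarz,
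\[
 \1_{T_j}^\top\Gamma_s\1_{T_j}\leq2k\cdot2\rho_s(T_j)\leq32k^2b_j.
\]
Since $\Gamma_s$ has nonnegative entries, \eqref{eq:labels} gives $\cE_s(T_j)\leq k\,\1_{T_j}^\top\Gamma_s\1_{T_j}$ for every labelling.
\end{proof}

\begin{theorem}[Simultaneous guarantee]
\label{thm:all}
There is a universal constant $C$ such that Algorithm~\ref{alg:all} returns, in deterministic polynomial time, a balanced partition with
\[
 J_w(\widehat\cO)\leq Ck^3J_w^*
\]
for every sequence $1=w_0\geq w_1\geq\cdots\geq0$.
\end{theorem}

\begin{proof}
The sets $U_0,\ldots,U_j,T_j$ partition $\X$. Each $U_i$ has equally many states of each label, so $\cE_{s_j}(U_i)\leq\cE_0(U_i)$. The triangle inequality and Lemma~\ref{lem:stage} give
\[
 \cE_{s_j}(\X)^{1/2}
 \leq(32k^3b_j)^{1/2}\Bigl(1+2\sum_{i\geq0}(257k)^{-i/2}\Bigr)
 \leq4(32k^3b_j)^{1/2}.
\]
Fix a grid point $s$, and let $j$ be the first stage with $s_j\leq s$. If $j\geq1$, then $s<s_{j-1}$, so $b_{j-1}<h(s)\leq2\tau(s)$. If $j=0$, then $b_0\leq2\tau(1)\leq2\tau(s)$. In both cases $b_j\leq514k\,\tau(s)$. By \eqref{eq:tau},
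\[
 \cE_s(\X)\leq\cE_{s_j}(\X)\leq512k^3b_j\leq C_1k^3\cE_s^*,
 \qquad C_1:=512\cdot514\cdot222.
\]

For every $s\in[0,1]$ there is a grid point $s'$ with $\Gamma_{s'}/2\preceq\Gamma_s\preceq\Gamma_{s'}$ on $\1^\perp$. If $s\geq2^{-r}$, take $s'\leq s\leq2s'$. Otherwise $s$ is below the least positive eigenvalue of $L$, and we take $s'=0$. By \eqref{eq:ground}, it follows that $J_\gamma(\widehat\cO)\leq2C_1k^3J_\gamma^*$ for $\gamma\in[1/2,1]$. This also holds for $\gamma<1/2$, where every partition satisfies $k-1\leq J_\gamma\leq2(k-1)$.

Now let $\cO$ be optimal for $w$. By \eqref{eq:mixture},
\[
 J_w(\widehat\cO)\leq2\sum_Ta_TJ_{\gamma_T}(\widehat\cO)
 \leq4C_1k^3\sum_Ta_TJ_{\gamma_T}(\cO)\leq4C_1k^3J_w^*.
\]
Finally, $\Tr L^+$ and $h(0)/h(1)$ are rationals of polynomial bit length. The grid size and the number of stages are therefore polynomial in the input length.
\end{proof}

\section{Interpretation and limitations}
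\label{sec:limits}

For a fixed number of blocks, tuning a balanced partition to the horizon can gain only a constant factor. We close by showing that two of our hypotheses cannot simply be omitted from the algorithmic results. For general $\pi$, balanced means $\pi(O_a)=1/k$ for all $a$, and $\|\cdot\|_{F,\pi}$ is the Hilbert--Schmidt norm on $\ell^2(\pi)$.

\begin{proposition}[Hardness outside the hypotheses]
Let $k=2$ and $w\equiv1$.
\begin{enumerate}
 \item[(a)] For reversible ergodic $P$ with nonuniform $\pi$, it is NP-hard to approximate $J_w^*$ within a factor $2^n$, even when a balanced partition is given.
 \item[(b)] For symmetric ergodic $P$, it is NP-hard to decide whether some balanced partition has $\sum_{t\geq1}F(P^t,\cO)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We reduce from the NP-complete problem of deciding whether positive integers $q_1,\ldots,q_r$, with sum $Q$, have a subset of sum $Q/2$ \citep{Karp}. Let $n=2r$.

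For (a), take two copies of $\{1,\ldots,r\}$, and give state $i$ in each copy mass $q_i/(2Q)$. The copies form a balanced partition. Let $G$ be its Gibbs kernel, and let $P=(1-\varepsilon)G+\varepsilon\Pi$. A balanced partition with sign vector $z$ has $F(P^t,\cO)=(1-\varepsilon)^{2t}\|Gz\|_\pi^2$ for $t\geq1$. If the required subset exists, we can make $Gz=0$, and $J_w^*=1$. Otherwise every entry of $Gz$ has absolute value at least $1/Q$, and $J_w^*\geq1/(2\varepsilon Q^2)$. Take $\varepsilon=2^{-n-2}Q^{-2}$.

For (b), append $r$ zeros to the list, set $g_i=nq_i-Q$, and let $P=\Pi+gg^\top/(2n|g|^2)$. This is a symmetric Markov kernel with positive entries. For $t\geq1$, a balanced partition has $F(P^t,\cO)=0$ exactly when $g(O_1)=0$, that is, when $q(O_1)=Q/2$.
\end{proof}

Our results concern exactly equal blocks, and we have not treated the band of admissible masses used in the experiments of \citet{CW}. As in that paper, the objective involves $G_\cO P^t$ and not the iterates $(G_\cO P)^t$, and the algorithms require the whole transition matrix. The constants have not been optimized, and the one in Theorem~\ref{thm:all} is large. We do not know whether its dependence on $k$ is necessary.

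\begin{thebibliography}{99}
\small
\bibitem[Alev et~al.(2018)]{Alev} V.~L. Alev, N.~Anari, L.~C. Lau and S.~Oveis Gharan. Graph clustering using effective resistance. \emph{ITCS}, 2018. arXiv:1711.06530.
\bibitem[Choi and Wang(2026a)]{CW} M.~C.~H. Choi and Y.~Wang. Spectral partitioning for $k$-block averaging kernels of finite Markov chains. arXiv:2608.21466, 2026.
\bibitem[Choi and Wang(2026b)]{CW2} M.~C.~H. Choi and Y.~Wang. Bregman projections and partition design for accelerating finite Markov chains. arXiv:2610.39239, 2026.
\bibitem[Coifman and Lafon(2006)]{CL} R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21, 2006.
\bibitem[Edmonds(1965)]{Edmonds} J.~Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{J. Res. Nat. Bur. Standards} 69B, 1965.
\bibitem[Foster(1949)]{Foster} R.~M. Foster. The average impedance of an electrical network. In \emph{Reissner Anniversary Volume}, 1949.
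\bibitem[Fr\"ohlich(1976)]{Frohlich} J.~Fr\"ohlich. Classical and quantum statistical mechanics in one and two dimensions: two-component Yukawa and Coulomb systems. \emph{Comm. Math. Phys.} 47, 1976.
\bibitem[Gale(1957)]{Gale} D.~Gale. A theorem on flows in networks. \emph{Pacific J. Math.} 7, 1957.
\bibitem[Goel and Post(2012)]{GP} A.~Goel and I.~Post. One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk. \emph{Theory Comput.} 8, 2012.
\bibitem[Goemans and Williamson(1995)]{GW} M.~X. Goemans and D.~P. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM J. Comput.} 24, 1995.
\bibitem[Gomory and Hu(1961)]{GH} R.~E. Gomory and T.~C. Hu. Multi-terminal network flows. \emph{J. Soc. Indust. Appl. Math.} 9, 1961.
\bibitem[Greevy et~al.(2004)]{Greevy} R.~Greevy, B.~Lu, J.~H. Silber and P.~Rosenbaum. Optimal multivariate matching before randomization. \emph{Biostatistics} 5, 2004.
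\bibitem[Harshaw et~al.(2024)]{Harshaw} C.~Harshaw, F.~S\"avje, D.~A. Spielman and P.~Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem[Kallus(2018)]{Kallus} N.~Kallus. Optimal a priori balance in the design of controlled experiments. \emph{J. R. Stat. Soc. Ser. B} 80, 2018.
\bibitem[Kaluza(1928)]{Kaluza} T.~Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} 28, 1928.
\bibitem[Karp(1972)]{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem[Lim and Choi(2026a)]{LC1} R.~J.~Y. Lim and M.~C.~H. Choi. Optimising two-block averaging kernels to speed up Markov chains. arXiv:2603.10318, 2026.
\bibitem[Lim and Choi(2026b)]{LC2} R.~J.~Y. Lim and M.~C.~H. Choi. On additive averaging kernels for finite Markov chains. arXiv:2604.12334, 2026.
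\bibitem[Lov\'asz et~al.(2013)]{LTWZ} L.~M. Lov\'asz, C.~Thomassen, Y.~Wu and C.-Q. Zhang. Nowhere-zero 3-flows and modulo $k$-orientations. \emph{J. Combin. Theory Ser. B} 103, 2013.
\bibitem[Lyons and Peres(2016)]{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem[Thomassen(2012)]{Thomassen} C.~Thomassen. The weak 3-flow conjecture and the weak circular flow conjecture. \emph{J. Combin. Theory Ser. B} 102, 2012.
\end{thebibliography}

\end{document}
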